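# A SHORT PROOF OF THE LIMIT THEOREMS FOR QUASI-LIKELIHOOD ESTIMATORS IN GARCH PROCESSES

Claude

*Autonomous unpublished manuscript*

Berkes and Horváth proved strong consistency and asymptotic normality for a class of quasi-likelihood estimators in stationary GARCH$(p,q)$ models with independent, identically distributed innovations and an identifiable interior parameter. We give a short, self-contained proof of both theorems. One random variable with finite moments of all orders controls the criterion and its Hessian on the entire parameter set, so no local moment estimates are needed. The hypotheses become slightly weaker. We keep a fractional moment of the innovations and polynomial bounds on the scale derivatives of the criterion, but the two are no longer linked. Two continuous derivatives suffice, and the small ball condition is reduced to the absence of an atom at zero.

**1. Introduction.** In the GARCH$(p,q)$ model of Bollerslev (1986), the observations and their conditional scales $\sigma_k>0$ are related by

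$$y_k=\sigma_k\varepsilon_k \tag{1.1}$$

and

$$\sigma_k^2=\omega+\sum_{1\le i\le p}\alpha_i y_{k-i}^2+\sum_{1\le j\le q}\beta_j\sigma_{k-j}^2,\qquad -\infty<k<\infty. \tag{1.2}$$

Here $p,q\ge1$, the parameter $\boldsymbol\theta=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)$ has positive coordinates, and the $\varepsilon_k$ are independent and identically distributed, with

$$E|\varepsilon_0|^{2\kappa}<\infty\qquad\text{for some }\kappa>0. \tag{1.3}$$

Put $X_k=(\sigma_k^2,\ldots,\sigma_{k-q+1}^2,y_{k-1}^2,\ldots,y_{k-p+1}^2)^T$ and $\mathbf b=(\omega,0,\ldots,0)^T$. Then

$$X_{k+1}=A_kX_k+\mathbf b. \tag{1.4}$$

The first row of $A_k$ is $(\beta_1+\alpha_1\varepsilon_k^2,\beta_2,\ldots,\beta_q,\alpha_2,\ldots,\alpha_p)$, row $q+1$ is $(\varepsilon_k^2,0,\ldots,0)$, and every other row $i$ is the $(i-1)$st unit vector. [For the purpose of (1.4) only, we append zero coefficients so that $p,q\ge2$.] We require that

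$$\inf_{n\ge1}\frac1{n+1}E\log\|A_0A_1\cdots A_n\|<0, \tag{1.5}$$

where $\|\cdot\|$ is the Euclidean operator norm. By Bougerol and Picard (1992), equations (1.1) and (1.2) then have exactly one strictly stationary solution. This is the process we observe.

To define the estimator, fix $0<\underline u<\overline u$ and $q\underline u<\rho_0<1$. Let $U$ be the compact convex set of those $\mathbf u=(x,s_1,\ldots,s_p,t_1,\ldots,t_q)\in[\underline u,\overline u]^{p+q+1}$ for which $t_1+\cdots+t_q\le\rho_0$. Write $S(z)=\sum s_iz^i$ and $T(z)=\sum t_jz^j$, and define $c_i(\mathbf u)$ by

$$c_0(\mathbf u)=\frac{x}{1-T(1)},\qquad \sum_{i\ge1}c_i(\mathbf u)z^i=\frac{S(z)}{1-T(z)}=S(z)\sum_{m\ge0}T(z)^m. \tag{1.6}$$

The fitted squared scale and its observable version are

$$w_k(\mathbf u)=c_0(\mathbf u)+\sum_{1\le i<\infty}c_i(\mathbf u)y_{k-i}^2,\qquad \hat w_k(\mathbf u)=c_0(\mathbf u)+\sum_{1\le i<k}c_i(\mathbf u)y_{k-i}^2 .$$

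Given a positive Borel function $h$, let $\hat{\boldsymbol\theta}_n$ be any measurable maximizer over $U$ of

$$\hat L_n(\mathbf u)=\frac1n\sum_{1<k\le n}\log\bigl\{\hat w_k^{-1/2}(\mathbf u)\,h\bigl(y_k\hat w_k^{-1/2}(\mathbf u)\bigr)\bigr\}.$$

When $h$ is the normal density, this is the estimator analyzed by Lee and Hansen (1994) and Lumsdaine (1996) for $p=q=1$. Higher orders were treated by Berkes, Horváth and Kokoszka (2003), Francq and Zakoïan (2004) and Straumann and Mikosch (2006). The two theorems below, for general $h$, are due to Berkes and Horváth (2004) under somewhat stronger hypotheses. Later studies of non-Gaussian criteria, each with its own assumptions, include Mukherjee (2008), Francq, Lepage and Zakoïan (2011), Francq and Zakoïan (2013b) and Fan, Qi and Xiu (2014).

The remaining conditions on the model are

$$\boldsymbol\theta\text{ is an interior point of }U, \tag{1.7}$$

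$$\mathcal A(z)=\sum_{1\le i\le p}\alpha_iz^i\quad\text{and}\quad\mathcal B(z)=1-\sum_{1\le j\le q}\beta_jz^j\quad\text{are coprime}, \tag{1.8}$$

$$\varepsilon_0^2\text{ is not a.s. constant} \tag{1.9}$$

and

$$P\{\varepsilon_0=0\}=0. \tag{1.10}$$

The conditions on $h$ are expressed through $g(y,t)=\log\{th(yt)\}$, $t>0$. We suppose that $g_1=\partial g/\partial t$ exists and that, for some $\nu\ge0$ and some function $C$ with $EC(\varepsilon_0)<\infty$,

$$t|g_1(y,t)|\le C(y)(1+t^\nu)\qquad\text{for all }y\in\mathbb R,\ t>0. \tag{1.11}$$

The scale of the innovations is fixed by the requirement that

$$G(t)=Eg(\varepsilon_0,t)\text{ is finite and }G(t)<G(1)\text{ for all }t\ne1. \tag{1.12}$$

THEOREM 1.1. *Under (1.3), (1.5) and (1.7)–(1.12), $\hat{\boldsymbol\theta}_n\to\boldsymbol\theta$ a.s.*

For the limit distribution we suppose further that $g_2=\partial^2g/\partial t^2$ exists, that

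$$g_2(y,\cdot)\text{ is continuous and }t^2|g_2(y,t)|\le C(y)(1+t^\nu)\qquad\text{for all }y\in\mathbb R,\ t>0, \tag{1.13}$$

and that

$$0<Eg_1^2(\varepsilon_0,1)<\infty,\qquad Eg_2(\varepsilon_0,1)\ne0. \tag{1.14}$$

For functions of $\mathbf u$, one prime denotes the gradient (a row vector) and two primes the Hessian. Set

$$\tau^2=\frac{Eg_1^2(\varepsilon_0,1)}{(Eg_2(\varepsilon_0,1))^2},\qquad \mathbf A=E\,\frac{w_0'(\boldsymbol\theta)^Tw_0'(\boldsymbol\theta)}{w_0^2(\boldsymbol\theta)}.$$

THEOREM 1.2. *Under (1.3), (1.5) and (1.7)–(1.14), the matrix $\mathbf A$ is finite and nonsingular, and*

$$n^{1/2}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)\xrightarrow{\mathcal D}\mathbf N(\mathbf 0,4\tau^2\mathbf A^{-1}).$$

Sections 3 and 4 contain the proofs. They rely on the uniform ergodic theorem and the martingale central limit theorem, and they quote no lemma from the GARCH literature.

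REMARK 1.1. These statements contain Theorems 1.1 and 1.2 of Berkes and Horváth (2004). Comparing coefficients in (1.6) gives their recursion for the $c_i$, so the estimator is the same. Their small ball condition $P\{\varepsilon_0^2\le t\}=o(t^\mu)$ implies (1.10). Their bounds on $g_1$ and $g_2$ give (1.11) and (1.13), with $C=2(C_1+C_2)$ and $\nu=\max(\nu_1,\nu_2)$ when both are needed. Continuity of $g_2(y,\cdot)$ follows from the existence of their third derivative, and (1.12) follows from their conditions (1.13) and (1.16). Our other hypotheses appear unchanged among theirs. We do not use their restrictions $\nu_0,\nu_1<2\kappa$ or their bound on the third derivative.

REMARK 1.2. The main difficulty is the ratio $\sigma_k^2/w_k(\mathbf u)$. Berkes and Horváth (2004) bound the moments of its supremum over $U$ only for orders below $\kappa$. They therefore need a second estimate near $\boldsymbol\theta$, on a set that depends on the moment required. Their proof has fourteen lemmas, six of them quoted, and also passes through third derivatives and an auxiliary estimator.

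For Gaussian $h$, Francq and Zakoïan (2004) avoid the global estimate and even allow an atom at zero. They still use a local estimate and third derivatives, and their consistency proof uses an upper bound that fails for general $h$ (see Example 2.2). Straumann and Mikosch (2006), also for Gaussian $h$, remove the third derivatives but keep the small ball condition for asymptotic normality.

Here a few lines in Lemma 3.3 give all moments of the ratio over all of $U$. This replaces both the global and the local estimate, and the two theorems then follow from the same bounds in Lemma 4.1.

REMARK 1.3. Several ingredients are borrowed. Going back to the most recent innovation that is not small is a device of Francq and Zakoïan (2012, 2013a), from their work on nonstationary models of order $(1,1)$. The one-step inequality (3.6), the coefficient bounds and Lemma 3.1 go back to Berkes, Horváth and Kokoszka (2003). The proof of (3.3) is a form of the Hölder argument of Robinson and Zaffaroni (2006). Lemma 3.4 merges the usual arguments for identifiability and nonsingularity [cf. Francq and Zakoïan (2004)]. Using the uniform ergodic theorem in place of third derivatives is taken from Straumann and Mikosch (2006). Our contribution is to combine the first two ingredients into a global bound for arbitrary $(p,q)$, and to show that this bound makes the local analysis unnecessary.

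**2. Examples.** In this section (1.5) and (1.7)–(1.10) are in force.

EXAMPLE 2.1. Let $h(y)=\exp(-|y|^r/r)$ with $r>0$, and suppose that $E|\varepsilon_0|^r=1$. Then

$$tg_1(y,t)=1-|yt|^r,\qquad t^2g_2(y,t)=-1-(r-1)|yt|^r,\qquad G(t)=\log t-t^r/r.$$

Thus (1.3) and (1.11)–(1.13) hold with $2\kappa=\nu=r$, and $\hat{\boldsymbol\theta}_n$ is strongly consistent. The restriction $\nu<2\kappa$ would have required a moment of order greater than $r$. If $E|\varepsilon_0|^{2r}<\infty$, Theorem 1.2 applies with $\tau^2=(E|\varepsilon_0|^{2r}-1)/r^2$. The values $r=2$ and $r=1$ give the Gaussian and the two-sided exponential estimators.

EXAMPLE 2.2. For Gaussian $h$ the summands of $\hat L_n$ are bounded above by a constant, which permits a consistency proof without moments of $\sigma_k^2/w_k(\mathbf u)$. Now take $h(y)=\exp(y|y|-y^2/2)$ and standard normal innovations. Again $G(t)=\log t-t^2/2$, and our hypotheses hold, as do those of Berkes and Horváth (2004). However, for $y>0$ the function $g(y,t)$ tends to $+\infty$ like $t^2$. So that shortcut is not available in the generality of Theorem 1.1.

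**3. Preliminary results.** Throughout this section we assume (1.3), (1.5) and (1.7)–(1.10). We write $|\cdot|$ for the maximum norm and $\mathcal F_k=\sigma(\varepsilon_j,\ j\le k)$. The letter $K$ denotes constants that do not depend on $i$, $k$ or $\mathbf u$ and may change from line to line.

LEMMA 3.1. *The variable $\sigma_k$ is a fixed measurable function of $(\varepsilon_{k-1},\varepsilon_{k-2},\ldots)$, and $E|y_0|^{2\delta}<\infty$ for some $0<\delta\le1$.*

PROOF. By (1.5) there is $m$ such that $\Pi=\|A_1\cdots A_m\|$ satisfies $E\log\Pi<0$, and $E\Pi^\kappa<\infty$ by (1.3). Since $(\Pi^\delta-1)/\delta$ decreases to $\log\Pi$ as $\delta\downarrow0$, we have $E\Pi^\delta<1$ for some $0<\delta\le\min(1,\kappa)$. Splitting the product into independent blocks of length $m$, we see that $E\|A_{k-1}\cdots A_{k-j}\|^\delta$ decays geometrically in $j$.

Iterate (1.4) $n$ times. By stationarity the remainder $A_{k-1}\cdots A_{k-n}X_{k-n}$ tends to zero in probability, so

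$$X_k=\mathbf b+\sum_{j\ge1}A_{k-1}\cdots A_{k-j}\mathbf b\qquad\text{a.s.}$$

This proves the first claim. Subadditivity of $x\mapsto x^\delta$ gives $E\sigma_0^{2\delta}<\infty$, and hence $E|y_0|^{2\delta}=E\sigma_0^{2\delta}E|\varepsilon_0|^{2\delta}<\infty$. $\square$

Fix $0<\rho<1$ with $\rho_0\rho^{-3q}<1$, and let

$$Y_k=1+\sum_{i\ge1}\rho^iy_{k-i}^2 .$$

By subadditivity again, $EY_0^\delta<\infty$.

LEMMA 3.2. *Almost surely, $w_k$ is twice continuously differentiable on $U$ and $w_k(\boldsymbol\theta)=\sigma_k^2$. Moreover, everywhere on $U$,*

$$w_k\ge\underline u,\qquad w_k+|w_k'|\le KY_k, \tag{3.1}$$

$$\hat w_k\ge\underline u,\qquad |w_k-\hat w_k|+|w_k'-\hat w_k'|\le K\rho^kY_k\qquad(k\ge1), \tag{3.2}$$

*and for each $m\ge1$ there is a constant $K_m$ such that*

$$\bigl\{(|w_k'|+|w_k''|)/w_k\bigr\}^m\le K_mY_k. \tag{3.3}$$

PROOF. We have $c_0\ge\underline u$, and $c_0$, $c_0'$, $c_0''$ are bounded on $U$. Let $i\ge1$. Taking $z=\rho^{-3}$ in (1.6) gives $c_i\le K\rho^{3i}$. Also by (1.6), $c_i$ is a polynomial in $\mathbf u$ of degree at most $i$ with nonnegative coefficients. A partial derivative multiplies the value of each monomial by at most $i/\underline u$, so

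$$c_i+|c_i'|+|c_i''|\le Ki^2c_i\le K\rho^{2i}. \tag{3.4}$$

Hence the series for $w_k$ can be differentiated twice term by term, and (3.1) and (3.2) follow. The weights $c_iy_{k-i}^2/w_k$ have sum at most 1, so Jensen's inequality yields

$$\Bigl(\sum_{i\ge1}i^2\,\frac{c_iy_{k-i}^2}{w_k}\Bigr)^m\le\sum_{i\ge1}i^{2m}\,\frac{c_iy_{k-i}^2}{w_k}\le K_mY_k .$$

Together with (3.4), this proves (3.3).

Finally, (1.6) implies

$$w_k(\mathbf u)=x+\sum_{1\le i\le p}s_iy_{k-i}^2+\sum_{1\le j\le q}t_jw_{k-j}(\mathbf u). \tag{3.5}$$

Subtracting (1.2), we find that $\Delta_k=w_k(\boldsymbol\theta)-\sigma_k^2$ satisfies $|\Delta_k|\le\rho_0\max_{1\le j\le q}|\Delta_{k-j}|$. Thus the stationary sequence $\Delta_k$ tends to zero as $k\to\infty$, and so it vanishes a.s. $\square$

The next lemma is the heart of the proof. Define

$$Z_k=\sup_{\mathbf u\in U}\biggl\{1+\frac{\sigma_k^2}{w_k(\mathbf u)}+\biggl|\log\frac{\sigma_k^2}{w_k(\mathbf u)}\biggr|+\frac{|w_k'(\mathbf u)|+|w_k''(\mathbf u)|}{w_k(\mathbf u)}\biggr\}.$$

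Both $Y_k$ and $Z_k$ are $\mathcal F_{k-1}$-measurable, and hence independent of $\varepsilon_k$.

LEMMA 3.3. *$EZ_0^m<\infty$ for every $m\ge1$.*

PROOF. By Lemma 3.2, the logarithmic term is at most $\log(KY_0)$, and the last term is at most a constant times any prescribed positive power of $Y_0$. Since $EY_0^\delta<\infty$, the suprema of both have all moments. It remains to bound the ratio $\sigma_0^2/w_0(\mathbf u)$.

Equation (1.2) at time $k-1$ shows that

$$1+\sum_{2\le i\le p}y_{k-i}^2+\sum_{2\le j\le q}\sigma_{k-j}^2\le\sigma_{k-1}^2/\underline u .$$

Inserting this into (1.2) at time $k$, we get

$$\sigma_k^2\le B(\sigma_{k-1}^2+y_{k-1}^2),\qquad B=\overline u(1+1/\underline u). \tag{3.6}$$

Put $\lambda=2B/\underline u>1$. By (1.10) we can choose $0<a\le1$ so small that $\pi=P\{\varepsilon_0^2\le a\}<\lambda^{-m}$. Let

$$N=\min\{i\ge1:\varepsilon_{-i}^2>a\}.$$

For $1\le i<N$ we have $y_{-i}^2\le\sigma_{-i}^2$, while $\sigma_{-N}^2\le y_{-N}^2/a$. So $N$ applications of (3.6) give

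$$\sigma_0^2\le(2B)^Ny_{-N}^2/a .$$

On the other hand, $c_i(\mathbf u)\ge s_1t_1^{i-1}\ge\underline u^{\,i}$ by (1.6), so $w_0(\mathbf u)\ge\underline u^Ny_{-N}^2$ on $U$. The factor $y_{-N}^2$ cancels in the ratio, and

$$E\Bigl(\sup_{\mathbf u\in U}\frac{\sigma_0^2}{w_0(\mathbf u)}\Bigr)^m\le a^{-m}E\lambda^{mN}\le a^{-m}\sum_{i\ge1}\lambda^{mi}\pi^{i-1}<\infty.\qquad\square$$

In particular, $\mathbf A$ is finite.

LEMMA 3.4. *If $\mathbf u\in U$ and $w_0(\mathbf u)=\sigma_0^2$ a.s., then $\mathbf u=\boldsymbol\theta$. Also, $\mathbf A$ is nonsingular.*

PROOF. Let $\boldsymbol\zeta_k=(1,y_{k-1}^2,\ldots,y_{k-p}^2,\sigma_{k-1}^2,\ldots,\sigma_{k-q}^2)$. If $w_0(\mathbf u)=\sigma_0^2$ a.s., then the same holds at all times by stationarity, and (3.5) and (1.2) give $\boldsymbol\zeta_0(\mathbf u-\boldsymbol\theta)^T=0$. If $\mathbf v\mathbf A\mathbf v^T=0$, then $w_k'(\boldsymbol\theta)\mathbf v^T=0$ a.s. for all $k$. The derivative of (3.5) is $w_k'(\boldsymbol\theta)=\boldsymbol\zeta_k+\sum_j\beta_jw_{k-j}'(\boldsymbol\theta)$, so $\boldsymbol\zeta_0\mathbf v^T=0$. For both claims it therefore suffices to show that $\boldsymbol\zeta_0\mathbf v^T=0$ a.s. forces $\mathbf v=\mathbf 0$.

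Write $\mathbf v=(x,s_1,\ldots,s_p,t_1,\ldots,t_q)\in\mathbb R^{p+q+1}$, with the polynomials $S$ and $T$ as before. Substituting $\sigma_{-j}^2=w_{-j}(\boldsymbol\theta)$ turns $\boldsymbol\zeta_0\mathbf v^T=0$ into

$$d_0+\sum_{i\ge1}d_iy_{-i}^2=0,\qquad\text{where }\sum_{i\ge1}d_iz^i=S(z)+T(z)\frac{\mathcal A(z)}{\mathcal B(z)}.$$

Suppose that there is a smallest $i\ge1$ with $d_i\ne0$. Solving for $y_{-i}^2$ shows that $\varepsilon_{-i}^2=y_{-i}^2/\sigma_{-i}^2$ is a.s. equal to an $\mathcal F_{-i-1}$-measurable variable. It is then independent of itself, contrary to (1.9).

Hence $S\mathcal B=-T\mathcal A$, and by (1.8) $\mathcal B$ divides $T$. Since $\deg T\le q=\deg\mathcal B$, $T(0)=0$ and $\mathcal B(0)=1$, we get $T=0$. It follows that $S=0$, and then $x=0$. $\square$

**4. Proofs.** We use two classical theorems on stationary ergodic sequences.

(E) If $f_k$ is a stationary ergodic sequence of random continuous functions from $U$ to $\mathbb R^d$ with $E\sup_U|f_0|<\infty$, then a.s. $n^{-1}\sum_{1\le k\le n}f_k$ converges uniformly on $U$ to the continuous function $Ef_0$ [Ranga Rao (1962); see Straumann and Mikosch (2006), Theorem 2.7].

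(M) If $\boldsymbol\xi_k$ is a stationary ergodic sequence of square integrable martingale differences in $\mathbb R^d$ with covariance matrix $\mathbf D$, then $n^{-1/2}\sum_{1\le k\le n}\boldsymbol\xi_k\xrightarrow{\mathcal D}\mathbf N(\mathbf 0,\mathbf D)$ [Billingsley (1968), Theorem 23.1, with the Cramér–Wold device].

For $w>0$ put $F_k(w)=g(\varepsilon_k,\sigma_kw^{-1/2})$, and let

$$\ell_k(\mathbf u)=F_k(w_k(\mathbf u)),\qquad\hat\ell_k(\mathbf u)=F_k(\hat w_k(\mathbf u)).$$

Since $n\hat L_n=\sum_{1<k\le n}(\hat\ell_k-\log\sigma_k)$, the estimator $\hat{\boldsymbol\theta}_n$ maximizes $\sum_{1<k\le n}\hat\ell_k$. By Lemma 3.1, $\ell_k$ is a fixed function of $(\varepsilon_k,\varepsilon_{k-1},\ldots)$. So the $\ell_k$ form a stationary ergodic sequence, as do their derivatives.

LEMMA 4.1. *Under the conditions of Theorem 1.1,*

$$E\sup_U|\ell_0|<\infty\qquad\text{and}\qquad\sum_{k\ge1}\sup_U|\hat\ell_k-\ell_k|<\infty\quad a.s. \tag{4.1}$$

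*Under the conditions of Theorem 1.2, also*

$$E\sup_U|\ell_0''|<\infty\qquad\text{and}\qquad\sum_{k\ge1}\sup_U|\hat\ell_k'-\ell_k'|<\infty\quad a.s. \tag{4.2}$$

PROOF. Statements involving $F_k''$ assume (1.13) and are used only for (4.2). With $t=\sigma_kw^{-1/2}$ we have

$$wF_k'(w)=-\tfrac12tg_1(\varepsilon_k,t),\qquad w^2F_k''(w)=\tfrac34tg_1(\varepsilon_k,t)+\tfrac14t^2g_2(\varepsilon_k,t). \tag{4.3}$$

Both expressions are at most $C(\varepsilon_k)(1+t^\nu)$ in absolute value.

At $w=w_k(\mathbf u)$, each of $1$, $t$ and $|\log t|$ is at most $Z_k$. The mean value theorem in the variable $\log t$ therefore gives

$$|\ell_k-g(\varepsilon_k,1)|\le2C(\varepsilon_k)Z_k^{\nu+1}.$$

Likewise, the chain rule

$$\ell_k''=F_k''(w_k)\,(w_k')^Tw_k'+F_k'(w_k)\,w_k'' \tag{4.4}$$

gives $|\ell_k''|\le4C(\varepsilon_k)Z_k^{\nu+2}$. Both bounds are integrable by independence and Lemma 3.3, and $g(\varepsilon_k,1)$ is integrable by (1.12). This proves the two moment statements.

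For every $w\ge\underline u$ we have $t^2\le KY_k$ by Lemma 3.2. So $|F_k'|$ and $|F_k''|$ are at most $KC(\varepsilon_k)Y_k^\nu$ on $[\underline u,\infty)$. By the mean value theorem, (3.1) and (3.2), the differences $\hat\ell_k-\ell_k$ and

$$\hat\ell_k'-\ell_k'=F_k'(\hat w_k)(\hat w_k'-w_k')+\{F_k'(\hat w_k)-F_k'(w_k)\}w_k'$$

are then bounded on $U$ by $K\rho^kC(\varepsilon_k)Y_k^{\nu+2}$. These bounds are a.s. summable, because for $\eta=\delta/(\nu+2)<1$,

$$E\Bigl(\sum_{k\ge1}\rho^kC(\varepsilon_k)Y_k^{\nu+2}\Bigr)^\eta\le EC^\eta(\varepsilon_0)\,EY_0^\delta\sum_{k\ge1}\rho^{k\eta}<\infty.\qquad\square$$

PROOF OF THEOREM 1.1. By (4.1) and (E), a.s. $n^{-1}\sum_{1<k\le n}\hat\ell_k$ converges uniformly on $U$ to the continuous function $L=E\ell_0$. Conditioning on $\mathcal F_{-1}$ and using (1.12), we obtain

$$L(\mathbf u)=EG\bigl(\sigma_0w_0^{-1/2}(\mathbf u)\bigr)\le G(1)=L(\boldsymbol\theta).$$

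Equality requires $w_0(\mathbf u)=\sigma_0^2$ a.s., which by Lemma 3.4 means $\mathbf u=\boldsymbol\theta$. By the uniform convergence, every limit point of $\hat{\boldsymbol\theta}_n$ in the compact set $U$ maximizes $L$, and so equals $\boldsymbol\theta$. $\square$

PROOF OF THEOREM 1.2. Condition (1.11) allows us to differentiate $G$ under the expectation, so (1.12) gives $Eg_1(\varepsilon_0,1)=G'(1)=0$. Consequently, the vectors

$$\ell_k'(\boldsymbol\theta)=-\tfrac12g_1(\varepsilon_k,1)\,w_k'(\boldsymbol\theta)/w_k(\boldsymbol\theta)$$

are square integrable martingale differences with respect to $\mathcal F_k$, with covariance matrix $\mathbf D=\frac14Eg_1^2(\varepsilon_0,1)\mathbf A$. For the same reason, when (4.3) is inserted into (4.4) at $\boldsymbol\theta$, the terms containing $g_1$ have mean zero. Thus

$$\mathbf H=E\ell_0''(\boldsymbol\theta)=\tfrac14Eg_2(\varepsilon_0,1)\,\mathbf A,$$

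and $\mathbf H$ is invertible by (1.14) and Lemma 3.4.

By Theorem 1.1 and (1.7), a.s. $\hat{\boldsymbol\theta}_n$ is interior to $U$ for all large $n$, and then $\sum_{1<k\le n}\hat\ell_k'(\hat{\boldsymbol\theta}_n)=\mathbf 0$. Hence (4.2) yields

$$O(1)=\sum_{1<k\le n}\ell_k'(\hat{\boldsymbol\theta}_n)=\sum_{1<k\le n}\ell_k'(\boldsymbol\theta)+n(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)\mathbf H_n\qquad\text{a.s.}, \tag{4.5}$$

where

$$\mathbf H_n=\int_0^1\frac1n\sum_{1<k\le n}\ell_k''\bigl(\boldsymbol\theta+r(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)\bigr)\,dr .$$

By (4.2), (E) and Theorem 1.1, $\mathbf H_n\to\mathbf H$ a.s. Divide (4.5) by $n^{1/2}$ and apply (M) and Slutsky's lemma. It follows that $n^{1/2}(\hat{\boldsymbol\theta}_n-\boldsymbol\theta)$ is asymptotically normal with mean zero and covariance matrix $\mathbf H^{-1}\mathbf D\mathbf H^{-1}=4\tau^2\mathbf A^{-1}$. $\square$
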